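# Safe Unbounded Search: Comparisons Match Arbitrary Questions on Every Error Sequence, at Twice the Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In unbounded search with errors, an algorithm must identify a positive integer $N$ from yes/no answers, some of which are wrong. Call an algorithm *$Q$-safe* if, for every target and every error sequence fixed in advance, it returns a wrong index with probability at most $Q$. We prove that every $Q$-safe algorithm asking *arbitrary* questions can be replaced by a $2Q$-safe algorithm asking only *comparisons*, with no extra queries. For every target and error sequence, the new algorithm halts stochastically no later than the old one finds the target.

This follows from a Kraft inequality for error patterns. For each target, prescribe any prefix-free set of error words by the end of which the search must finish. Let $K$ be the sum of $2^{-|w|}$ over all targets and words. A $Q$-safe algorithm that meets the prescription with probability $1-Q$ needs $K\le Q/(1-Q)$, and comparisons suffice when $K\le Q/2$. Our algorithm also withstands an adaptive oracle that sees everything except one tie-breaking coin per query. We show that this coin must stay hidden.

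For a constant failure probability, we deduce the query complexity up to $O(\log^*N)$ when such an oracle corrupts a fixed fraction $r<1/2$ of the answers. We also obtain the optimal leading term under unknown stationary ergodic noise.

**2012 ACM Subject Classification** Theory of computation → Sorting and searching

**Keywords and phrases** Unbounded search, noisy binary search, individual sequences, Kraft inequality

## 1 Introduction

Let $s_1<s_2<\cdots$ be integers and let $q\ge s_1$ be a key. In the *predecessor problem* we must find the last index $N$ with $s_N\le q$, called the *target*. Testing $s_{i+1}>q$ amounts to asking "is $N\le i$?". For $i\ge0$, we call this a *comparison*. An *arbitrary question* is "is $N\in A$?", for any set $A$ of positive integers. We measure cost by the number of queries.

Logarithms are to base 2. We write $H$ for the binary entropy function and $C(p)=1-H(p)$. Let $\log^{(i)}$ be the $i$-fold logarithm, let $\log^*N$ be the least $k\ge0$ with $\log^{(k)}N\le1$, and put
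$$L(N)=\sum_{i=1}^{\log^*N}\log^{(i)}N .$$
The failure probability satisfies $0<Q<1/2$.

**Independent errors.** Without errors, Bentley and Yao [3] find $N$ with $L(N)+O(\log^*N)$ comparisons. Gan, Wirth and Zhang [9] study the *probabilistic model*, in which answers are wrong independently with a known probability $p$. They use $L(N)/C(p)+o(\log N)$ comparisons when $\log(1/Q)=o(\log N)$, and they close by proposing more flexible error models.

The lower bounds in both papers view a search as a code, so they make no use of the order. The upper bounds must work with comparisons, and are built for one error model at a time. This raises a question about all error models together: how much is lost by asking only comparisons?

**Individual error sequences.** To address it, we drop the distribution of the errors altogether.

▶ **Definition 1.** *Under the* error sequence $z\in\{0,1\}^\infty$*, the $t$-th answer is wrong exactly when $z_t=1$. A randomized algorithm is* $Q$-safe *if, for every $N$ and $z$, it halts with an output other than $N$ with probability at most $Q$.*

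We write $z_{\le t}=z_1\cdots z_t$. A safe algorithm need not halt on every $z$, since uniformly random errors destroy all information. Assumptions about the errors affect its running time, but never its reliability.

**Adaptive errors.** Our algorithms have a special form, which lets them tolerate a much stronger oracle.

▶ **Definition 2.** *In each round, a* pivot algorithm *chooses a pivot $j\ge1$ and a number $\theta\in[0,1]$. Using a fresh coin, it asks "$N\le j$?" with probability $\theta$ and "$N\le j-1$?" otherwise.*

*An oracle is* tie-blind *if it chooses its answer, possibly at random, from the target, the algorithm's entire past, the current $j$ and $\theta$, and the correct answer to the current query. It is not shown the current coin.*

*A pivot algorithm is* strongly $Q$-safe *if it gives a wrong output with probability at most $Q$, for every target and every tie-blind oracle.*

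The coin only decides how a tie with the pivot is broken. Tie-blind oracles include every fixed error sequence and every error process that is independent of the algorithm's coins. They do not include oracles that react to which of the two comparisons was asked, as an error probability attached to the queried index would.

### 1.1 Our contributions

#### Comparisons and arbitrary questions

Our main result is that, for safe algorithms, comparisons cost at most a factor of two in the failure probability.

▶ **Theorem 3.** *For every $Q$-safe algorithm $\mathcal A$ asking arbitrary questions, there is a strongly $2Q$-safe pivot algorithm $\mathcal B$ such that, for every target $N$, error sequence $z$ and time $t$,*
$$\Pr[\mathcal B\text{ halts within }t\text{ queries}]\ \ge\ \Pr[\mathcal A\text{ outputs }N\text{ within }t\text{ queries}].$$

In the probabilistic model, an algorithm that is not safe can be converted at a small additive cost.

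▶ **Theorem 4.** *Let $\mathcal A$ be any algorithm asking arbitrary questions, and let $0<p<1/2$. There is a strongly $Q$-safe pivot algorithm $\mathcal B$ with the following property under independent errors of probability $p$. For every $N$, the two runs can be coupled so that, conditioned on $\mathcal A$ outputting $N$, the expected number of extra queries made by $\mathcal B$ is at most $(\log(1/Q)+2)/C(p)$.*

#### A Kraft inequality for error patterns

A *schedule* $P$ assigns to each target $x$ a prefix-free set $P_x$ of binary words. It expresses a demand: if the target is $x$ and the errors begin with $w\in P_x$, the search should finish within $|w|$ queries. Bounded numbers of lies, bursts and the typical sequences of a random process can all be described in this way. Define
$$K(P)=\sum_{x\ge1}\ \sum_{w\in P_x}2^{-|w|}.$$

▶ **Theorem 5.** *For every schedule with $K(P)<\infty$, there is a strongly $2K(P)$-safe pivot algorithm that halts by round $t$ whenever $z_{\le t}\in P_N$.*

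The converse is the classical volume argument, sharpened by safety.

▶ **Theorem 6.** *Suppose that an algorithm asking arbitrary questions outputs $N$ within $t$ queries with probability at least $1-Q$, for all $N$, $z$ and $t$ with $z_{\le t}\in P_N$. Then $K(P)\le1/(1-Q)$. If the algorithm is also $Q$-safe, then $K(P)\le Q/(1-Q)$.*

Revealing the coin destroys both Theorem 5 and the equivalence of the two kinds of question.

▶ **Theorem 7.** *There are schedules on three targets, with $K(P)$ arbitrarily small, for which the following holds against oracles that see each query and whose errors begin with a word of $P_N$. A deterministic algorithm asking arbitrary questions always outputs $N$ on schedule. Every comparison algorithm fails to do so with probability at least $1/3$, for some target and oracle.*

### 1.2 Applications to specific error models

A *prior* is a function $\mu\ge0$ on the positive integers with $0<\sum_x\mu(x)\le1$. A *predictor* is a function $\nu\ge0$ on binary words with $\nu(\lambda)=1$ and $\nu(w)=\nu(w0)+\nu(w1)$, where $\lambda$ is the empty word. Neither has to describe the actual instance.

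▶ **Theorem 8.**

**(a)** *For every prior and predictor, there is a strongly $Q$-safe pivot algorithm that halts by the first $t$ with*
$$\mu(N)\,\nu(z_{\le t})\,2^t\ \ge\ 2/Q .$$

**(b)** *Let $\mu$ be uniform on $\{1,\dots,n\}$, let $Q$ be rational, and let $\nu$ take rational values computable in polynomial time. With $3/Q$ in place of $2/Q$, round $t$ can be carried out in expected time polynomial in $t$, $\log n$ and the bit length of $Q$.*

▶ **Corollary 9.** *Each of the following is achieved by a strongly $Q$-safe pivot algorithm.*

**(a) No error model.** *If $e_t$ of the first $t$ answers are wrong, it halts by the first $t\ge1$ with*
$$t\,C(e_t/t)\ \ge\ L(N)+\tfrac12\log t+\log(1/Q)+4 .$$

**(b) Bounded error probability.** *Fix $0<p<1/2$. If each answer is wrong with probability at most $p$ given the past, the expected number of queries is at most $(L(N)+\log(1/Q)+4)/C(p)$.*

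**(c) A fraction of lies.** *Fix $0<r<1/2$. It halts by round*
$$T(N)=\frac{L(N)-\frac12\log\log N+\log(1/Q)}{C(r)}+O_r(1),$$
*unless more than $rT(N)$ answers are wrong by then. Here $\log\log1$ is read as $0$.*

**(d) Unknown ergodic noise.** *One algorithm serves every stationary ergodic error process of entropy rate $\bar H<1$. For almost every $z$, it halts within $(1+o(1))\log N/(1-\bar H)$ queries as $N\to\infty$.*

An algorithm can always favor a particular target, so the matching lower bounds concern infinitely many $N$.

▶ **Corollary 10.** *The following hold for algorithms asking arbitrary questions, safe or not.*

**(a)** *Fix $0<r<1/2$. Suppose that every $N$ is output within $T(N)$ queries with probability at least $1/2$, for every $z$ with at most $rT(N)$ ones among its first $T(N)$ bits. Then, for infinitely many $N$,*
$$T(N)>\frac{L(N)-\frac12\log\log N-\log^*N}{C(r)} .$$

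**(b)** *Fix $0<\varepsilon<1$ and a stationary ergodic error process with $\bar H<1$. For infinitely many $N$, the probability of outputting $N$ within $(1-\varepsilon)\log N/(1-\bar H)$ queries is below $1/2$.*

Apart from Theorem 8(b), our results count queries and make no claim about computation.

## 2 Related Work

Without errors, the connection between unbounded search and Kraft's inequality goes back to Bentley and Yao [3] and was developed by Beigel [2]. Gilbert and Moore [10] showed that a factor of two in the Kraft sum pays for making a code order-preserving. Theorem 5 is an analogue for arbitrary error patterns.

For independent errors, Horstein [12] introduced bisection of the posterior. Burnashev and Zigangirov [5] adapted it to a discrete domain by choosing at random between the two comparisons next to the median. Later bounds include those of Dereniowski, Łukasiewicz and Uznański [8] and of Gu and Xu [11]. Gu and Xu obtain a smaller coefficient of $\log(1/Q)$ than Corollary 9(b), with correctness guaranteed within the probabilistic model. The expected bounds in [9, 11] also carry a factor $1-Q$, which comes from giving up at the outset with probability about $Q$. We leave that device aside. Xu [21] analyzes a tree walk with repeated queries under a class of correlated errors.

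In the classical liar games, the oracle sees each query. For a fixed number of lies, comparisons come close to the volume bound of Berlekamp [4], as shown by Rivest et al. [15] and, for general priors, by Dagan et al. [7]. If a third of all answers may be lies, even three targets cannot be told apart [4, 17]. Aslam and Dhagat [1] treat unbounded search when every prefix has a bounded fraction of lies. Our theorems do not cover these fully informed oracles.

The closest work concerns communication with feedback over individual noise sequences. Shayevitz and Feder [16] combine Horstein's scheme with a sequential estimator and asymptotically attain the rate $C(e_t/t)$. Their sender also transmits updates for the estimator, so the scheme is not a comparison search. Lomnitz and Feder [13] attain the rate given by a sequential compressor of the noise, and Misra and Weissman [14] prove finite-state converses. The scheme in [13] uses random codebooks, which correspond to arbitrary questions.

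**Table 1** Comparison queries for unbounded search, with $Q$, $p$ and $r$ constant.

| Errors | Queries | Source |
|---|---|---|
| None | $L(N)+O(\log^*N)$ | [3] |
| Independent, $p$ known | $L(N)/C(p)+o(\log N)$ | [9] |
| Tie-blind, probability at most $p$ | Expected $L(N)/C(p)+O(1)$ | Corollary 9(b) |
| Tie-blind, fraction $r<1/2$ | $(L(N)-\frac12\log\log N)/C(r)+O(1)$ | Corollary 9(c) |
| Stationary ergodic, unknown | $(1+o(1))\log N/(1-\bar H)$ | Corollary 9(d) |
| Every fixed sequence | Those of any $Q/2$-safe algorithm | Theorem 3 |

We borrow three ideas. The random choice between adjacent comparisons is from [5]. Scoring each candidate by the errors it implies is from [13, 16]. Neutralizing a gambler by an intermediate value argument is as in defensive forecasting [19]. To our knowledge, the reserves and the quadratic invariant of Section 3 are new.

## 3 Safe Search with Comparisons

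### 3.1 Preliminary: Betting against Random Questions

A *capital function* is a map $M$ from binary words to $[0,\infty)$ with $M(w)=\frac12(M(w0)+M(w1))$. Give each candidate $x$ a capital function $M_x$, and suppose that
$$K=\sum_xM_x(\lambda)\in(0,\infty).$$

At any time, let $z^x$ be the error word that the transcript implies if the target is $x$. The *capital* and the *stake* of $x$ are
$$v_x=M_x(z^x),\qquad a_x=\tfrac12\bigl(M_x(z^x0)-M_x(z^x1)\bigr).$$
Note that $|a_x|\le v_x$, and that $\sum_xv_x\le2^tK$ after $t$ rounds.

Encode yes and no as $+1$ and $-1$. Let $\sigma_x$ be the correct answer to the next question for candidate $x$, and let $y$ be the answer received. The capital of $x$ then becomes $v_x+a_x\sigma_xy$.

▶ **Fact 11** (Ville [18]). *A nonnegative supermartingale with initial value $c$ ever reaches $1$ or more with probability at most $c$.*

Fix $z$, and suppose that the signs $\sigma_x$ are independent and uniform. Every wrong candidate is then making a fair bet, so $\sum_{x\ne N}v_x$ is a martingale. By Fact 11, returning the first candidate whose capital reaches $1$ is $K$-safe. This is the random coding argument.

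With comparisons the argument fails, because candidates near the target receive almost the same signs as the target. Nevertheless, its conclusion survives.

▶ **Theorem 12.** *Algorithm **SafeSearch** below is strongly $2K$-safe. It halts by the first $t$ with $M_N(z_{\le t})\ge1$.*

### 3.2 Algorithm SafeSearch

The algorithm keeps a real *account* $h_x$ for each candidate. All accounts start at zero, and only finitely many are nonzero at any time. Define
$$R=2K+\sum_xh_x,\qquad f_x=R-h_x,\qquad \Psi=R^2-\sum_xh_x^2 .$$

We call $f_x$ the *reserve* of $x$. It will cover the total capital of all the other candidates. The reserve of $x$ does not depend on its own account $h_x$.

▶ **Definition 13.** *Let $v$ be a nonnegative summable vector. The pair $(h,v)$ is* solvent *if $f_x>0$ for every $x$ and*
$$2\sum_xf_xv_x\le\Psi .\tag{1}$$

For a pivot $j$ and a probability $\theta$, let $\bar\sigma_x$ be the mean of $\sigma_x$ over the coin. It equals $+1$ for $x<j$, $-1$ for $x>j$, and $2\theta-1$ for $x=j$.

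Each round chooses $j$ and $\theta$ to balance the stakes, weighted by the reserves. The effect of the coin is then charged to the pivot's account. If the pivot is the target, this leaves the target's reserve unchanged. Otherwise the oracle knows nothing about the coin, and the charge has mean zero.

**Algorithm 1** SafeSearch.

```
1: function SafeSearch(M_1, M_2, ...)
2:     h_x ← 0 and z^x ← empty word, for all x
3:     while v_x < 1 for all x do
4:         choose j and θ with Σ_x f_x a_x σ̄_x = 0
5:         ask "N ≤ j?" with probability θ, and "N ≤ j−1?" otherwise
6:         y ← the answer
7:         V ← Σ_{x≠j} (v_x + a_x σ_x y)
8:         η ← a_j y (σ_j − σ̄_j)
9:         h_j ← h_j + f_j η / (f_j − V)
10:        for all x, append 0 to z^x if σ_x = y, and 1 otherwise
11:    return the least x with v_x ≥ 1
```

▶ **Lemma 14.** *The choice in Line 4 is always possible.*

**Proof.** The reserves take finitely many values, so $G=\sum_xf_xa_x$ converges absolutely. For $i\ge0$, put
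$$D(i)=\sum_{x\le i}f_xa_x-\sum_{x>i}f_xa_x .$$
The sum in Line 4 equals $(1-\theta)D(j-1)+\theta D(j)$. We have $D(0)=-G$, and $D(i)\to G$ as $i\to\infty$.

If $G=0$, take $j=1$ and $\theta=0$. Otherwise let $j$ be the least index with $G\cdot D(j)\ge0$. Then $j\ge1$ and $G\cdot D(j-1)<0$, so a suitable $\theta$ exists. ◀

The next two lemmas rest on one identity. For any accounts and any $x\ne j$, expanding the square gives
$$2f_xf_j=R^2-h_x^2-h_j^2+(R-h_x-h_j)^2.$$
Hence
$$2f_xf_j-\Psi=\Bigl(2K+\sum_{i\ne x,j}h_i\Bigr)^2+\sum_{i\ne x,j}h_i^2\ >\ 0 .\tag{2}$$
The inequality is strict because $K>0$.

▶ **Lemma 15.** *Let $(h,v)$ be solvent, let $j$ be any index, and put $V=\sum_{x\ne j}v_x$. Then $V<f_j$, and*
$$2f_j^2v_j\le\Psi\,(f_j-V).\tag{3}$$

**Proof.** Multiply (2) by $v_x$, sum over $x\ne j$, and apply (1):
$$\Psi V\ \le\ 2f_j\sum_{x\ne j}f_xv_x\ \le\ f_j(\Psi-2f_jv_j).$$
This is (3). If $V=0$, then $V<f_j$ by solvency. If $V>0$, the first inequality is strict, so $\Psi(f_j-V)>0$. Since $\Psi\ge0$ by (1), we again get $V<f_j$. ◀

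▶ **Lemma 16.** *In the setting of Lemma 15, let $\eta\ge-v_j$ and $\delta\ge f_j\eta/(f_j-V)$. Adding $\eta$ to $v_j$ and $\delta$ to $h_j$ preserves solvency.*

**Proof.** Mark the new values with primes. We have $f'_j=f_j$, and $f'_x=f_x+\delta$ for $x\ne j$. The terms in $\delta^2$ cancel in $\Psi'$, so
$$\Psi'=\Psi+2\delta f_j,\qquad \sum_xf'_xv'_x=\sum_xf_xv_x+f_j\eta+\delta V .$$
The slack in (1) therefore grows by $2\delta(f_j-V)-2f_j\eta$, which is nonnegative.

It remains to show that the reserves stay positive. Since $\delta\ge-f_jv_j/(f_j-V)$, inequality (3) gives
$$\Psi'\ \ge\ \Psi-\frac{2f_j^2v_j}{f_j-V}\ \ge\ 0 .$$
Applying (2) to the new accounts yields $2f'_xf'_j>\Psi'\ge0$ for every $x\ne j$. As $f'_j=f_j>0$, we conclude that $f'_x>0$. ◀

### 3.3 Proof of Theorem 12

**Solvency holds on every run.** Initially all reserves equal $2K$, and both sides of (1) equal $4K^2$.

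Suppose that $(h,v)$ is solvent at the start of a round. For either answer $y$, define
$$\bar v_x=v_x+a_x\bar\sigma_xy\ \ge\ 0 .$$
Line 4 gives $\sum_xf_x\bar v_x=\sum_xf_xv_x$, so $(h,\bar v)$ is solvent.

The actual new capitals agree with $\bar v$ except at $j$, where the new capital is $\bar v_j+\eta\ge0$. The number $V$ in Line 7 equals $\sum_{x\ne j}\bar v_x$. By Lemma 15, applied to $(h,\bar v)$, the denominator in Line 9 is positive. By Lemma 16, the round ends in a solvent state.

**The target's reserve is a martingale.** Fix $N$ and a tie-blind oracle, and condition on everything that precedes the coin of some round.

If $j=N$, then $f_N$ does not change. If $j\ne N$, it changes by
$$\frac{f_ja_jy}{f_j-V}\,(\sigma_j-\bar\sigma_j).\tag{4}$$
In this case the two possible queries have the same correct answer, so $y$ is independent of the coin. The number $V$ involves only the signs $\sigma_x$ with $x\ne j$, which the coin does not affect. The first factor in (4) is thus a function of $y$ alone. The second is a function of the coin and has mean zero. So (4) has mean zero.

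Hence $f_N$, held constant after the algorithm halts, is a positive martingale with initial value $2K$.

**Safety and halting.** If the algorithm returns $x\ne N$, then $v_x\ge1$, and Lemma 15 with $j=N$ gives $f_N>1$. By Fact 11, this has probability at most $2K$.

Finally, $z^N=z_{\le t}$ after $t$ rounds. So the loop ends by the time $M_N(z_{\le t})\ge1$. ◀

## 4 Simulating Arbitrary Questions

**Proof of Theorem 5.** If $K(P)=0$, every $P_x$ is empty and the algorithm may run forever. Otherwise, let $M_x(w)$ be the probability that $w$, continued by independent fair bits, has a prefix in $P_x$. This is a capital function, it equals $1$ on $P_x$, and $\sum_xM_x(\lambda)=K(P)$. Apply Theorem 12. ◀

Now let $\mathcal A$ be any algorithm. Let $c_x(w)$ be the probability that it outputs $x$ within $|w|$ queries, when the target is $x$ and the errors begin with $w$. This quantity can only grow when $w$ is extended. Let $\pi(x)$ be the probability that $\mathcal A$ outputs $x$ when all answers are independent fair signs.

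▶ **Lemma 17.** *Let $Z$ be a sequence of independent fair bits. Then*
$$\pi(x)=\mathbb E\sup_tc_x(Z_{\le t}).$$
*Moreover $\sum_x\pi(x)\le1$, and $\sum_x\pi(x)\le Q$ if $\mathcal A$ is $Q$-safe.*

**Proof.** Under the error sequence $Z$, the answers are independent fair signs, independent of the coins of $\mathcal A$, whatever the target is. Taking the target to be $x$ gives the formula, by monotone convergence. Distinct outputs are disjoint events, so $\sum_x\pi(x)\le1$.

If $\mathcal A$ is $Q$-safe, averaging over $Z$ gives $\sum_{x\ne N}\pi(x)\le Q$ for every $N$. Since $\pi(N)\to0$, the last claim follows. ◀

**Proof of Theorem 3.** For $u\in(0,1]$, let $P^u_x$ consist of the words $w$ such that $c_x(w)\ge u$ and no proper prefix of $w$ has this property. These sets form a schedule $P^u$, and
$$\sum_{w\in P^u_x}2^{-|w|}=\Pr[\,c_x(Z_{\le t})\ge u\text{ for some }t\,].$$
The right side lies between $\Pr[\sup_tc_x(Z_{\le t})>u]$ and $\Pr[\sup_tc_x(Z_{\le t})\ge u]$. By Lemma 17, both integrate over $u$ to $\pi(x)$. Therefore
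$$\int_0^1K(P^u)\,du=\sum_x\pi(x).\tag{5}$$

Algorithm $\mathcal B$ draws $u$ uniformly and runs the algorithm of Theorem 5 on $P^u$. By (5), $K(P^u)$ is almost surely finite. Even if the oracle learns $u$, a wrong output has probability at most $2\int_0^1K(P^u)\,du\le2Q$.

Fix $N$, $z$ and $t$. If $u\le c_N(z_{\le t})$, then a prefix of $z_{\le t}$ lies in $P_N^u$, and $\mathcal B$ halts within $t$ queries. This event has probability $c_N(z_{\le t})$, as required. ◀

For a word $w$ with $e$ ones, write $\nu_p(w)=p^e(1-p)^{|w|-e}$.

▶ **Lemma 18.** *Let $0<p<1/2$ and $\Lambda>0$. Suppose that each $z_t$ equals $1$ with probability at most $p$ given the past, and put $Y_t=\log(2^t\nu_p(z_{\le t}))$. If $\tau$ is a stopping time with $Y_t<\Lambda$ for all $t<\tau$, then $\mathbb E\tau\le(\Lambda+1)/C(p)$.*

**Proof.** Each increment of $Y$ is $\log(2-2p)$ or $\log(2p)$. It is at most $1$, and its conditional mean is at least $C(p)$. Thus
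$$C(p)\,\mathbb E\min(\tau,m)\le\mathbb E\,Y_{\min(\tau,m)}\le\Lambda+1$$
for every $m$. Let $m\to\infty$. ◀

**Proof of Theorem 4.** Let $W$ consist of the words $w$ such that $2^{|w|}\nu_p(w)\ge2/Q$ and no proper prefix of $w$ has this property. Since $W$ is prefix-free,
$$\sum_{w\in W}2^{-|w|}\le\frac Q2\sum_{w\in W}\nu_p(w)\le\frac Q2 .$$
Define $\mathcal B$ as in the preceding construction, with each $P_x^u$ replaced by the set of concatenations $P_x^uW$. These sets are prefix-free, and their Kraft sum is at most $K(P^u)\,Q/2$. By (5) and Lemma 17, $\mathcal B$ is strongly $Q$-safe.

Let $S=\min\{t:c_N(z_{\le t})\ge u\}$, with $\min\emptyset=\infty$. Given $z$, this has the same law as the time at which $\mathcal A$ outputs $N$, taken to be infinite if it never does. Couple the runs so that they share $z$ and these two times agree.

Given $u$, the time $S$ is a stopping time for $z$. So, conditioned on $S<\infty$, the later error bits are still independent with mean $p$. Algorithm $\mathcal B$ halts by the time they form a word of $W$. Lemma 18, with $\Lambda=\log(2/Q)$, bounds the expected length of that word. ◀

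## 5 Explicit Unbounded Search

### 5.1 Proof of Theorem 8

For (a), apply Theorem 12 to $M_x(w)=\frac Q2\,\mu(x)\,2^{|w|}\nu(w)$.

For (b), take $M_x(w)=\frac Q{3n}2^{|w|}\nu(w)$ for $x\le n$, and $M_x=0$ for $x>n$. Then $K=Q/3$. We make two changes to **SafeSearch** that keep the accounts short.

First, in round $t$ we round the increment in Line 9 up to a multiple of $K2^{-t}$. Lemma 16 still gives solvency. The rounding adds at most $K2^{-t}$ to $f_N$. So $f_N+K2^{-t}$, evaluated after round $t$, is a nonnegative supermartingale with initial value $3K=Q$.

Second, if $R\ge4$, we halt and return an index with the largest account. Since $\Psi\ge0$, every other index has $h_x\le R/\sqrt2$, and hence $f_x\ge4(1-1/\sqrt2)>1$.

A wrong output therefore still requires $f_N>1$, which has probability at most $Q$. The halting guarantee is unaffected.

While the algorithm runs, $0<R<4$ and $|h_x|\le R$. After round $t$, every account is a multiple of $K2^{-t}$, so it has polynomial bit length. The past pivots and the gaps between them divide $\{1,\dots,n\}$ into at most $2t+1$ intervals. On each interval, $z^x$ and $h_x$ are constant, and the function $D$ of Lemma 14 is linear.

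A scan of the intervals thus finds $j$, $\theta$ and $V$, and tests the loop condition. All of these are computed from sums of $O(t)$ rationals of polynomial length and a constant number of divisions. A coin of rational bias can be tossed in expected polynomial time. ◀

### 5.2 Proof of Corollary 9

We need a standard estimate for the series of Bentley and Yao, and one for the Krichevsky–Trofimov predictor.

▶ **Lemma 19.** *We have $\sum_N2^{-L(N)}<4$ and $\sum_N2^{\log^*N-L(N)}=\infty$.*

**Proof.** Extend $L$ to real $u>0$ by the same formula. It is nondecreasing. On the interval $I_k$ where $\log^*u=k$,
$$2^{-L(u)}=\prod_{i=0}^{k-1}\frac1{\log^{(i)}u}=(\ln2)^k\,\frac{d}{du}\log^{(k)}u .$$
The function $\log^{(k)}$ maps $I_k$ onto $(0,1]$, so $\int_{I_k}2^{-L}=(\ln2)^k$. The first sum is therefore at most $\int_0^\infty2^{-L}=1/(1-\ln2)<4$.

For $k\ge1$, write $I_k=(\alpha,\beta]$, where $\alpha$ and $\beta$ are integers. The integers in $[\alpha,\beta)$ have $\log^*N\ge k-1$, and their terms $2^{-L(N)}$ add up to at least $(\ln2)^k$. The second sum is thus at least $\sum_k2^{k-1}(\ln2)^k=\infty$. ◀

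▶ **Fact 20** ([20, Lemma 1]). *There is a predictor $\nu$ such that every word $w$ of length $t\ge1$ with $e$ ones satisfies $\nu(w)\ge2^{-tH(e/t)}/(2\sqrt t)$.*

In parts (a), (b) and (d) we apply Theorem 8(a) with the prior $\mu(x)=2^{-L(x)}/4$.

**(a)** Use the predictor of Fact 20 and take logarithms.

**(b)** Use $\nu_p$. Apply Lemma 18 to the halting time, with $\Lambda=L(N)+\log(1/Q)+3$.

**(c)** Put $b(T)=2^{-T}\sum_{e\le rT}\binom Te$. Going down from $e=\lfloor rT\rfloor$, each term is at most $r/(1-r)$ times the one before. Stirling's formula therefore gives
$$b(T)=\Theta_r\bigl(2^{-C(r)T}/\sqrt T\bigr)\qquad(T\ge1).\tag{6}$$
For a constant $\gamma\ge1$, set
$$T(N)=\left\lceil\frac{L(N)-\frac12\log\log N+\log(1/Q)+\gamma}{C(r)}\right\rceil .$$
Then $T(N)\ge\max(1,\log N)$, so (6) gives $b(T(N))=O_r(2^{-\gamma}Q\,2^{-L(N)})$.

Let $P_N$ consist of the words of length $T(N)$ with at most $rT(N)$ ones. By Lemma 19, $K(P)\le Q/2$ once $\gamma$ is large enough in terms of $r$. Apply Theorem 5.

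**(d)** List as $\nu^1,\nu^2,\dots$ all finite-order Markov predictors whose transition probabilities are rationals in $(0,1)$. Each predicts fair bits until its context is full. Put $\nu=\sum_m2^{-m}\nu^m$.

If $\nu^m$ has order $d$, the ergodic theorem shows that, almost surely,
$$-\tfrac1t\log\nu^m(z_{\le t})\ \to\ \mathbb E\bigl[-\log\nu^m(z_{d+1}\mid z_{\le d})\bigr].$$
The infimum of these limits over predictors of order $d$ is the conditional entropy of $z_{d+1}$ given $z_{\le d}$. This tends to $\bar H$ as $d\to\infty$. Since $\nu\ge2^{-m}\nu^m$ for every $m$, almost every $z$ satisfies
$$\log\bigl(2^t\nu(z_{\le t})\bigr)\ge(1-\bar H-o(1))\,t.$$
The claim follows because $L(N)=(1+o(1))\log N$. ◀

## 6 The Lower Bounds

**Proof of Theorem 6.** If $Z$ has a prefix in $P_x$, then $\sup_tc_x(Z_{\le t})\ge1-Q$. By Lemma 17,
$$\pi(x)\ge(1-Q)\sum_{w\in P_x}2^{-|w|}.$$
Sum over $x$ and use the two bounds on $\sum_x\pi(x)$ in that lemma. ◀

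**Proof of Corollary 10.** For (a), the same argument gives $\pi(N)\ge b(T(N))/2$, so $\sum_Nb(T(N))\le2$.

Suppose that the claimed inequality fails for all large $N$. Then $T(N)=O_r(\log N)$, and (6), together with $b(0)=1$, gives
$$b(T(N))=\Omega_r\bigl(2^{\log^*N-L(N)}\bigr).$$
This contradicts Lemma 19.

For (b), put $T=\lfloor(1-\varepsilon)\log N/(1-\bar H)\rfloor$ and $\xi=\varepsilon(1-\bar H)$. Then $(1-\bar H+\xi)T\le\log N$.

The Shannon–McMillan–Breiman theorem [6] states that $-\frac1T\log\Pr[z_{\le T}]\to\bar H$ almost surely. So for large $N$, the words of length $T$ with probability above $2^{-(\bar H-\xi)T}$ have total probability at most $1/4$.

If the success probability for $N$ is at least $1/2$, the remaining words contribute at least $1/4$ to it. Hence $\sum_{|w|=T}c_N(w)\ge\frac14\,2^{(\bar H-\xi)T}$, and
$$\pi(N)\ \ge\ 2^{-T}\sum_{|w|=T}c_N(w)\ \ge\ \frac1{4N}.$$
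Since $\sum_N\pi(N)\le1$, this cannot hold for all large $N$. ◀

**Proof of Theorem 7.** Let $P_2$ consist of the words of length $3m$ with at most $m$ ones. Let $P_1=P_3=\{w0:w\in P_2\}$. By (6) with $r=1/3$, we have $K(P)\to0$ as $m\to\infty$.

With arbitrary questions, ask "$N=2$?" $3m$ times. The majority answer is correct. If it is no, ask "$N=1$?" once, and this answer is correct too.

For comparisons, we define an answering rule for the first $3m$ rounds that does not depend on the target. Let $\ell_x$ count the answers so far that are wrong for $x$. Answer truthfully for $2$, with one exception: if one of $\ell_1,\ell_3$ exceeds $m$ and the other equals $m$, answer truthfully for the candidate whose count equals $m$.

A comparison separates $2$ from at most one of $1$ and $3$. So an ordinary round raises at most one of $\ell_1,\ell_3$, and the rule maintains $\min(\ell_1,\ell_3)\le m$. At least $2m+1$ ordinary rounds precede the first exceptional one, so it also maintains $\ell_2\le m$.

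Run any comparison algorithm against this rule. If it outputs $2$ within $3m$ queries, it is wrong for some $x\in\{1,3\}$ with $\ell_x\le m$. Otherwise it misses the schedule for $x=2$.

For each target $x$, consider the oracle that follows the rule for as long as this keeps $\ell_x\le m$, and for at most $3m$ rounds, and is truthful afterwards. Its errors begin with a word of $P_x$. Each run against the rule agrees, up to halting or round $3m$, with a failing run against one of these three oracles. Their failure probabilities therefore sum to at least $1$. ◀

## 7 Conclusion

For safe unbounded search, comparisons match arbitrary questions on every target and every error sequence, at the price of doubling the failure probability. Against tie-blind oracles, designing a search for a new error model thus reduces to bounding a Kraft sum or choosing a predictor for the errors.

We do not know whether the factor $2$ in Theorem 3 is the best possible. Our proofs use the order only to move from a question to its complement one candidate at a time. It remains open which other families of queries allow a similar simulation. Vertex queries in infinite graphs, a setting suggested in [9], are a natural next case.
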